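# Which p-values can Gaussian correlation produce? A concavity law, its converse, and a conditional Simes combination test

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $d$ null p-values from jointly normal statistics, either two-sided with arbitrary correlations or one-sided with nonnegative correlations. We determine, up to universal constants, the possible expected quantile-quantile plots. The sequence $\mathsf E(-\log p_{(k)})$ is always within 5 of $-\log c_k$ for some nondecreasing sequence with $c_d=1$ and $c_k/k$ nonincreasing. Conversely, every such sequence is attained within 2.4. The main tool is a dimension-free inequality for the Simes statistic of the $l$ smallest p-values divided by the next one. It yields a combined p-value that is valid for every $d$ and every level. At every data vector, this p-value is no larger, up to logarithmic factors, than any combination that is valid under all nonnegative correlations and satisfies a Lipschitz condition on the logarithmic scale. Within that class, we find the exact trade-off between polynomially small Type I error and power for sparse signals in exchangeable noise. For every positive correlation, the detection boundary lies strictly below those of the nominally calibrated Cauchy, Lévy, harmonic mean and minimum p-value tests.

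*Key words and phrases:* Combining p-values; detection boundary; Gaussian order statistics; quantile-quantile plot; Simes test.

## 1. Introduction

Genomic studies often have to combine p-values whose correlations are not available. Popular tools are the Cauchy combination (Liu and Xie, 2020), the harmonic mean (Wilson, 2019) and the Lévy combination (Wilson, 2021). Kim and Park (2023) compared these methods under a Gaussian copula with growing dimension and described a trade-off between size and power. Gui et al. (2025) and Ota (2026) give further results on their calibration.

Two observations of Kim and Park (2023) lead to the present paper. In their Crohn's disease data, some genes have far from uniform p-values, and they note that either correlation or weak signals could be responsible. They also argue that an unknown correlation matrix leaves no alternative to critical values computed under independence. Behind both observations is one question: *which configurations of p-values can correlation alone produce?* A valid test must accept those configurations, and may hope to reject the others.

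We answer this question on the logarithmic scale used for quantile-quantile (QQ) plots in genetics. The answer covers two-sided p-values with arbitrary correlations and one-sided p-values with nonnegative correlations. Uniform marginals imply only that a null QQ plot cannot rise far above the diagonal. Joint normality imposes a much stronger, local restriction: no stretch of the plot can rise much faster than the diagonal, however far below the diagonal it lies (Theorem 1). Up to a universal constant, there is no other restriction on the expected plot (Theorem 2).

This identifies the evidence against the null hypothesis that survives unknown correlation. It is the largest rise of the plot relative to the diagonal. The corresponding test is pointwise optimal, up to logarithmic factors, among valid combinations satisfying a Lipschitz condition (Theorem 3). It also gives the exact size-power frontier of that class in the sparse model of Kim and Park (2023) with exchangeable noise (Theorem 4).

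The closest earlier work is the following. Efron (2007) and Azriel and Schwartzman (2015) describe how correlation changes the bulk of a histogram of normal statistics. Our results concern all ranks, including the extreme ones. Lei (2026), Lyu and Wang (2026), Wei (2026) and Zhang (2026) study the test of Simes (1986) or the Benjamini–Hochberg procedure under Gaussian dependence. These procedures compare $p_{(k)}$ with a fixed multiple of $k/d$. That comparison is the case $l=d$ of Theorem 1, for which we claim no improvement. The new content is the comparison with another observed order statistic.

Rescaling the p-values below a fixed cutoff is the conditionalization of Zhao, Small and Su (2019) and Ellis, Pecanka and Goeman (2020). They prove validity under independence and some special dependence structures. Dey and Bhandari (2021) show how conservative Bonferroni's method becomes under correlation, and Hiltunen and Rho (2026) improve it under exchangeability. Our test does not require a model for the correlation matrix. Finally, Theorem 3 is modelled on a result of Vovk, Wang and Wang (2022): the Simes statistic bounds from below every symmetric increasing combination that is valid under arbitrary dependence.

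Section 2 defines the statistic. Section 3 studies its Type I error and characterizes null QQ plots. Section 4 treats optimality and power, and Section 5 concludes. The proofs are in the Supplementary Materials at the end.

## 2. Test Statistics for combining p-values

Let $\mathbf X\sim N_d(\mu,\Sigma)$, where $\Sigma=(\rho_{ij})$ is an unknown, possibly singular, correlation matrix. Write $\bar\Phi=1-\Phi$. **Throughout, we assume one of two settings.**

- **(A)** $p_i=2\bar\Phi(|X_i|)$, $H_{0i}:\mu_i=0$, and $\Sigma$ is arbitrary.
- **(B)** $p_i=\bar\Phi(X_i)$, $H_{0i}:\mu_i\le0$, and all $\rho_{ij}\ge0$.

The global null $H_0$ states that every $H_{0i}$ holds. Both settings contain the class
$$\mathcal F_{d,\rho}=\{\Sigma:0\le\rho_{ij}\le\rho\text{ for }i\ne j\}$$
of Kim and Park (2023), for every $\rho<1$.

For $p\in(0,1]^d$, let $p_{(1)}\le\dots\le p_{(d)}$ be its ordered entries and set $p_{(d+1)}=1$. Define
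$$S_l=\min_{1\le k\le l}\frac{l\,p_{(k)}}{k\,p_{(l+1)}},\qquad S=\min_{1\le l\le d}S_l. \tag{2.1}$$
Thus $S_d$ is the Simes statistic, and $S_l$ is the Simes statistic of $p_{(1)}/p_{(l+1)},\dots,p_{(l)}/p_{(l+1)}$. For independent uniform p-values, each $S_l$ is uniform.

With $J=\lceil\log_2d\rceil+1$, the *conditional Simes p-value* is
$$P_{\rm CS}=\min\{1,\ 15J\,S\log(e/S)\}. \tag{2.2}$$
It is not monotone. It can decrease when the moderately small p-values become larger, because the smallest ones then stand out more. This is how it benefits from correlation.

Call $c=(c_1,\dots,c_d)$ a *concave profile* if
$$0<c_1\le\dots\le c_d=1\quad\text{and}\quad c_k/k\text{ is nonincreasing}.$$
This is a weak form of concavity through the origin, and it implies $c_k\ge k/d$. Let $N(t)=\#\{i:p_i\le t\}$. The following lemma gives two interpretations of $S$.

**Lemma 1.** *For $p\in(0,1]^d$, the sequence $\hat c_k=\max_{k\le l\le d}(k/l)\,p_{(l+1)}$ is a concave profile with $\hat c_k\ge p_{(k)}$. Moreover,*
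$$S=\min_k\frac{p_{(k)}}{\hat c_k}=\inf_{p_{(1)}\le t\le s\le1}\frac{N(s)/s}{N(t)/t}. \tag{2.3}$$

So $S$ measures how far the ordered p-values are from a concave profile. It also measures the height of a peak at zero in their histogram, relative to any larger scale.

## 3. Type I error and the shape of null p-values

### 3.1 Type I error control

**Theorem 1.** *Under $H_0$ in setting (A) or (B), for all $1\le l\le d$ and $0<x\le1$,*
$$P(S_l\le x)\le e^2x\log(e/x). \tag{3.1}$$
*Consequently, $P(S\le x)\le15Jx\log(e/x)$, and $P(P_{\rm CS}\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$.*

The bound (3.1) does not depend on $d$, $l$ or $\Sigma$. No relation between $d$ and $\alpha$ is needed.

**Remark 1.** Uniform marginals alone give nothing like (3.1). With probability $1/2$, draw one randomly chosen p-value uniformly from $(0,\frac1{2d})$ and the others uniformly from $(\frac12+\frac1{2d},1)$. Otherwise, draw all of them uniformly from the remaining interval. Each $p_i$ is then uniform, but $P(S_1\le1/d)\ge1/2$.

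Theorem 1 also applies to the true nulls when signals are present. Let $V(t)$ be the number of true nulls with $p_i\le t$, and let $x_\alpha\in(0,1)$ solve $15Jx\log(e/x)=\alpha$.

**Corollary 1.** *For every $\mu$, with probability at least $1-\alpha$,*
$$V(t)\le\frac{t}{x_\alpha}\,\inf_{t\le s\le1}\frac{N(s)}{s}\qquad\text{for all }t\in(0,1].$$

The infimum is at most $d$. It acts as an effective number of tests computed from the p-values themselves.

### 3.2 Characterization of null QQ plots

In this subsection $\mu=0$. The expected QQ plot is the sequence $e_k(\Sigma)=\mathsf E(-\log p_{(k)})$.

**Theorem 2.**

1. *For every $\Sigma$ allowed in setting (A) or (B), there is a concave profile $c$ such that $|e_k(\Sigma)+\log c_k|\le5$ for all $k$.*

2. *For every concave profile $c$, there is a correlation matrix $\Sigma_c$ with entries in $\{0,1\}$ such that $|e_k(\Sigma_c)+\log c_k|\le2.4$ for all $k$. Under $\Sigma_c$, for all $x,y>0$,*
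$$P\big(xc_k<p_{(k)}<yc_k\text{ for all }k\big)\ge1-J\big(4x+e^{1-y/4}\big). \tag{3.2}$$

Under $\Sigma_c$, the p-values are independent uniform variables, each repeated a certain number of times. Hence every correlation matrix in our settings has the same expected QQ plot, within 7.4, as some model of exact duplicates.

In the limit, the characterization is exact. Define the rescaled plot
$$Q_d(t)=\frac{-\log p_{(\lceil d^{1-t}\rceil)}}{\log d},\qquad0\le t\le1 .$$

**Corollary 2.** *For any sequence $\Sigma_d$ in setting (A) or (B), every subsequence of $Q_d$ has a further subsequence that converges uniformly, in probability, to a nonrandom function $\varphi$. The possible limits are exactly the functions satisfying*
$$\varphi(0)=0,\qquad0\le\varphi(t')-\varphi(t)\le t'-t\quad(t<t').$$
*If $|\rho_{ij}|\le\rho<1$ for all $i\ne j$ and all $d$, then also $\varphi(t')-\varphi(t)\ge(1-\rho)(t'-t)$.*

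Within $\mathcal F_{d,\rho}$, every slope therefore lies in $[1-\rho,1]$. The endpoints are attained by exchangeable and independent statistics. Lemma 1 of Kim and Park (2023) corresponds to the integrated bound $\varphi(1)\ge1-\rho$.

## 4. Optimality and testing power

### 4.1 Comparison with other combination methods

Call $F:(0,1]^d\to(0,1]$ *valid* if $P(F(p)\le\alpha)\le\alpha$ for all $\alpha$ whenever $\mu=0$ and $\Sigma\in\bigcup_{\rho<1}\mathcal F_{d,\rho}$. For $p,q\in(0,1]^d$, put
$$\Delta(p,q)=\frac{\max_{k\le d+1}p_{(k)}/q_{(k)}}{\min_{k\le d+1}p_{(k)}/q_{(k)}} .$$
For $\kappa>0$, call $F$ *$\kappa$-stable* if
$$F(p)\le\Delta(p,q)^\kappa F(q)\quad\text{for all }p,q.$$
This is a Lipschitz condition on the logarithmic scale. It says that $F$ is symmetric and that relative errors in the p-values have a controlled effect on it.

A symmetric increasing $F$ is 1-stable if $F(\min(\lambda p,1))\le\lambda F(p)$ for all $\lambda\ge1$. Examples are Tippett's p-value and constant multiples, capped at 1, of the Simes statistic, generalized means and order statistics. The class also contains nonmonotone functions.

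**Theorem 3.** *Let $A_d=64J\log(4eJ)$. The function $P_{\rm CS}$ is valid and 1-stable. Every valid $\kappa$-stable $F$ satisfies*
$$F(q)\ge\tfrac12\{S(q)/A_d\}^\kappa\qquad\text{for all }q\in(0,1]^d. \tag{4.1}$$
*In particular, if $\kappa=1$, then $P_{\rm CS}(q)\le30JA_d\,F(q)\log\{e/F(q)\}$ for all $q$.*

The factor $JA_d$ is of order $(\log d)^2\log\log d$. The comparison holds at every data vector, so it applies under every alternative.

### 4.2 Power Studies

We use the sparse model of Kim and Park (2023) with exchangeable noise. Fix $\rho\in[0,1)$, $\beta\in(0,1)$ and $\tau>0$, and let $\rho_{ij}=\rho$ for $i\neq j$. Exactly $\lfloor d^\beta\rfloor$ means equal $\sqrt{2\tau\log d}$, and the rest are zero. As in their analysis, the level is polynomially small: $\alpha=d^{-\gamma}$ with $\gamma>0$ fixed.

Put $\sigma^2=1-\rho$ and define
$$h(x)=x^2+\beta-\frac{(x-\sqrt\tau)_+^2}{\sigma^2},\qquad x^*=\min\Big\{\frac{\sqrt\tau}{\rho},\ \sqrt\tau+\sigma\sqrt\beta\Big\},$$
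$$x_*=\begin{cases}\sigma\sqrt{1-\beta},&\tau\ge\sigma^2(1-\beta),\\[2pt] \dfrac{\tau+\sigma^2(1-\beta)}{2\sqrt\tau},&\text{otherwise,}\end{cases}$$
with $\sqrt\tau/0=\infty$. Let $R=h(x^*)-h(x_*)$ if $x_*<x^*$, and $R=0$ otherwise.

**Theorem 4.** *In this model, the following hold as $d\to\infty$.*

1. *If $\gamma<R$, the Type II error of $P_{\rm CS}$ tends to 0. If $\kappa$ is fixed and $\gamma>\kappa R$, the Type II error of every sequence of valid $\kappa$-stable combinations tends to 1.*

2. *We have $R>0$ if and only if*
$$\tau>\tau_{\rm CS}:=(1-\rho)\max\Big\{(1-\sqrt\beta)^2,\ \frac{\rho(1-\beta)}{2-\rho}\Big\}.$$

3. *Consider the Simes, Tippett, Cauchy, Lévy and harmonic mean tests with their nominal critical values. Their Type II errors tend to 1 for every $\gamma>0$ whenever*
$$\tau\le\tau_0:=\begin{cases}\{1-\sqrt{(1-\rho)\beta}\}^2,&\beta\le1-\rho,\\ \rho(1-\beta),&\beta>1-\rho.\end{cases}$$
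*Moreover, $\tau_{\rm CS}<\tau_0$ for every $\rho\in(0,1)$.*

Thus $\gamma=R$ is the exact frontier among valid 1-stable combinations. The value $\tau_{\rm CS}$ is the exact boundary for detection at some polynomial level, for every fixed $\kappa\ge1$. A single test attains both without knowing $\rho$, $\beta$ or $\tau$.

Table 1: The two boundaries at $\beta=1/4$, computed from the formulas.

| $\rho$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $\tau_0$ | 0.250 | 0.321 | 0.418 | 0.563 | 0.675 |
| $\tau_{\rm CS}$ | 0.250 | 0.188 | 0.125 | 0.113 | 0.061 |

In Table 1, correlation makes detection harder for the standard tests and easier for $P_{\rm CS}$. Correlation flattens the null part of the QQ plot, so signals can create a steep stretch that lies entirely below the diagonal.

## 5. Concluding Remarks

In settings (A) and (B), correlation can flatten a limiting null QQ plot in any way but cannot make it steeper than the diagonal. This determines the best valid 1-stable combination up to logarithmic factors.

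The results have three limitations. First, stability is a real restriction. It excludes methods that rely on very precise counts, such as higher criticism, which detects weaker signals under independence when $\beta>1/4$ (Donoho and Jin, 2004). Second, optimality refers to validity for all $\rho<1$. For a known bound $\rho$, Corollary 2 gives only a necessary condition on null plots. Third, the constants and logarithms are not claimed to be sharp. The factor $15J$ is substantial for small $d$, the power comparison is asymptotic, and we report no simulations.

## Supplementary Materials

Write $Y_i=-\log p_i$ and $Y_{(k)}=-\log p_{(k)}$, so that $Y_{(1)}\ge\dots\ge Y_{(d+1)}=0$.

### S1. Proof of Lemma 1

By definition, $\hat c_k/k$ is nonincreasing, $\hat c_d=1$ and $\hat c_k\ge p_{(k+1)}\ge p_{(k)}$. For $k<d$,
$$\hat c_k=\max\Big\{p_{(k+1)},\ \frac{k}{k+1}\hat c_{k+1}\Big\}\le\hat c_{k+1}.$$
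The first equality in (2.3) follows by exchanging the two minima in (2.1).

For the second, take $p_{(1)}\le t\le s\le 1$ and put $k=N(t)$, $l=N(s)$. Then $p_{(k)}\le t$ and $p_{(l+1)}\ge s$, so $S\le lt/(ks)$.

Conversely, fix $k\le l$. If $p_{(k)}<p_{(l+1)}$, take $t=p_{(k)}$ and let $s\uparrow p_{(l+1)}$. Then $N(t)\ge k$ and $N(s)\le l$, so the infimum is at most $lp_{(k)}/(kp_{(l+1)})$. If $p_{(k)}=p_{(l+1)}$, this ratio is at least 1, while the infimum is at most 1. ∎

### S2. Proofs of Theorem 1 and Corollary 1

A set $C\subset[0,\infty)^d$ is *decreasing* if $y\in C$ and $0\le y'\le y$ imply $y'\in C$. Define
$$H_i(C,\theta)=e^\theta P(Y\in C,\ Y_i>\theta).$$
The first lemma is the classical monotonicity underlying the inequalities of Anderson (1955) and Šidák (1967).

**Lemma S1.** *Under $H_0$, if $C$ is a decreasing convex Borel set, then $H_i(C,\theta)$ is nonincreasing in $\theta\ge0$.*

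*Proof.* It suffices to show that $P(Y\in C,Y_i\in dy)=f(y)e^{-y}dy$ with $f$ nonincreasing, since then $H_i(C,\theta)=\int_0^\infty f(\theta+s)e^{-s}ds$.

Write $\mathbf X=\mu+(X_i-\mu_i)v+MZ$. Here $v$ is the $i$th column of $\Sigma$, $M$ is a fixed matrix, and $Z$ is standard normal and independent of $X_i$. Let $D\subset\mathbb R^d$ be the set of values of $\mathbf X$ for which $Y\in C$.

In setting (A), the function $x\mapsto-\log\{2\bar\Phi(|x|)\}$ is even and convex. Hence $D$ is symmetric and convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $z\mapsto P(zv+MZ\in D)$ is log-concave. It is also even, and therefore nonincreasing in $|z|$. The claim follows because $Y_i$ is standard exponential and increases with $|X_i|$.

In setting (B), $D$ is closed under decreasing coordinates, and $v\ge0$. So $P(\mathbf X\in D\mid X_i=z)$ is nonincreasing in $z$. The density of $Y_i$ is $e^{-y}\exp(\mu_iz-\mu_i^2/2)$, where $z=\bar\Phi^{-1}(e^{-y})$. Its second factor is nonincreasing in $y$ because $\mu_i\le0$. ∎

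Events defined by counts of small p-values need not be convex. We therefore work with the truncated Fisher statistic (compare Zaykin et al., 2002),
$$G(\theta)=\sum_{i=1}^d(Y_i-\theta)_+ ,$$
which is convex and increasing in $Y$. Sums of even convex scores are also used under unknown Gaussian correlation by Ramdas (2026). The next proof adapts the telescoping argument of Benjamini and Yekutieli (2001).

**Lemma S2.** *Let $C$ be a decreasing convex Borel set, let $B\ge l$, and put $\theta_k=\log(B/k)$. Under $H_0$,*
$$P\{Y\in C,\ G(\theta_k)\ge k\text{ for some }1\le k\le l\}\le\frac1B\sum_{i=1}^dH_i(C,\theta_l).$$

*Proof.* For $0\le k\le l$, put
$$C_k=C\cap\{G(\theta_j)<j\text{ for all }k<j\le l\}.$$
These sets are decreasing and convex, and $C_0\subset\dots\subset C_l=C$. The event in question is the disjoint union of the sets $C_k\setminus C_{k-1}$. On the $k$th of these,
$$1\le\frac{G(\theta_k)}k=\frac{e^{\theta_k}}B\sum_i\int_0^\infty 1\{Y_i>\theta_k+r\}\,dr.$$
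The probability is therefore at most
$$\frac1B\sum_i\int_0^\infty e^{-r}\sum_{k=1}^l\big\{H_i(C_k,\theta_k+r)-H_i(C_{k-1},\theta_k+r)\big\}\,dr.$$
For $k\ge2$, Lemma S1 gives $H_i(C_{k-1},\theta_k+r)\ge H_i(C_{k-1},\theta_{k-1}+r)$. For $k=1$, the subtracted term is nonnegative. By telescoping, the inner sum is at most $H_i(C,\theta_l+r)\le H_i(C,\theta_l)$. ∎

**Proof of Theorem 1.** We may assume $x\le e^{-2}$, since otherwise the bound in (3.1) exceeds 1.

*Step 1: replace $Y_{(l+1)}$ by a convex statistic.* Put $K=l\log(e/x)$ and
$$\Theta=\min\{u\ge0:G(u)\le K\}.$$
For $u\ge0$, the set $C^u=\{\Theta\le u\}=\{G(u)\le K\}$ is decreasing and convex. We claim that $S_l\le x$ implies
$$Y_{(k)}\ge\Theta+\log\frac l{xk}\quad\text{for some }k\le l. \tag{S.1}$$
If $\Theta\le Y_{(l+1)}$, this follows from the definition of $S_l$. Otherwise $\Theta>0$, so $G(\Theta)=K$ by continuity, and only the $l$ largest $Y_i$ contribute to $G(\Theta)$. If (S.1) failed, then $l!\ge(l/e)^l$ would give the contradiction
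$$K=G(\Theta)<\sum_{k=1}^l\log\frac l{xk}=l\log\frac1x+\log\frac{l^l}{l!}\le K.$$

*Step 2: localize $\Theta$.* For $u\ge0$, let $E_u$ be the event of Lemma S2 with $C=C^u$ and $B=le^{u-2}/x\ge l$. Suppose that (S.1) holds for $k$ and that $u\in[\Theta,\Theta+1]$. Then
$$\theta_k=u-2+\log\frac l{xk}\le Y_{(k)}-1,$$
so $G(\theta_k)\ge k$ and $E_u$ occurs. Hence
$$P(S_l\le x)\le\int_0^\infty P(E_u)\,du.$$

*Step 3: integrate.* Since $\theta_l=u-2+\log(1/x)\ge u$, Lemmas S2 and S1 give
$$P(E_u)\le\frac{e^2x}l\,e^{-u}\sum_iH_i(C^u,u)=\frac{e^2x}l\sum_iP(\Theta\le u<Y_i).$$
The integral of the last sum over $u\ge0$ equals $\mathsf E\,G(\Theta)$, which is at most $K$. This proves (3.1).

*Step 4: take the minimum over $l$.* Every $l\le d$ satisfies $l\le l'\le2l$ for some $l'$ in the set $\{\min(2^j,d):0\le j<J\}$. For this $l'$, we have $S_{l'}\le2S_l$. A union bound and $2e^2<15$ give the bound for $S$ when $x\le1/2$, and it is trivial for larger $x$. Validity of $P_{\rm CS}$ follows because $x\log(e/x)$ is increasing on $(0,1]$. ∎

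**Proof of Corollary 1.** Apply Theorem 1 to the vector of true null p-values, if it is nonempty. Its statistic $S$ exceeds $x_\alpha$ with probability at least $1-\alpha$. On that event, (2.3) gives
$$x_\alpha V(t)/t\le V(s)/s\le N(s)/s$$
whenever $t\le s\le1$ and $V(t)\ge1$. The case $V(t)=0$ is trivial. ∎

### S3. Proof of Theorem 2

*Part 1.* By (3.1),
$$\mathsf E\log(1/S_l)\le4+\int_4^\infty e^2(1+t)e^{-t}dt=4+6e^{-2}<5.$$
Put $q_k=\exp\{-e_k(\Sigma)\}$, with $q_{d+1}=1$. This sequence is nondecreasing. For $k\le l$,
$$\log\frac{kq_{l+1}}{lq_k}=\mathsf E\log\frac{kp_{(l+1)}}{lp_{(k)}}\le\mathsf E\log(1/S_l)<5.$$
Hence $S(q)\ge e^{-5}$. Lemma 1 provides a concave profile with $q_k\le c_k\le e^5q_k$.

*Part 2: construction.* For $j\ge0$, let $K_j=\#\{k:c_k\le2^{-j}\}$. Then $K_0=d$, and $K_j=0$ when $2^j>d$.

We have $K_j\ge2K_{j+1}$. Indeed, if $k=K_{j+1}\ge1$, then $k/d\le c_k\le1/2$. So $2k\le d$ and $c_{2k}\le2c_k\le2^{-j}$.

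Put $m_j=K_j-2K_{j+1}\ge0$. At each level $j$, take $2^j$ standard normal variables and repeat each of them $m_j$ times. All the underlying variables are independent. The number of coordinates at levels $j$ and above is
$$\sum_{i\ge j}2^im_i=2^jK_j. \tag{S.2}$$
In particular, there are exactly $d$ coordinates. Let $\Sigma_c$ be their correlation matrix.

Fix $j$ such that the set of ranks $I_j=\{k:K_{j+1}<k\le K_j\}$ is nonempty. There are at most $J$ such sets, and $2^{-j-1}<c_k\le2^{-j}$ on $I_j$.

*Lower deviations.* Suppose that $p_{(k)}\le xc_k$ for some $k\in I_j$. Then more than $K_{j+1}$ p-values are at most $x2^{-j}$.

Levels $0,\dots,j$ contain fewer than $2^{j+1}$ distinct variables. So they contribute to this count with probability at most $2x$. By (S.2), the contribution of the higher levels has mean at most $2xK_{j+1}$. It exceeds $K_{j+1}$ with probability at most $2x$. Therefore
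$$P(p_{(k)}\le xc_k\text{ for some }k\in I_j)\le4x. \tag{S.3}$$

*Upper deviations.* Suppose that $p_{(k)}\ge yc_k$ for some $k\in I_j$. Then $u=y2^{-j-1}$ is less than 1, and fewer than $K_j$ p-values are at most $u$.

Let $L$ count the p-values at most $u$ at levels $j$ and above. It is a sum of independent Bernoulli variables with weights $m_i\le K_j$, and $\mathsf EL=yK_j/2$ by (S.2). Since $1-e^{-s}\ge s/2$ on $[0,1]$,
$$\mathsf Ee^{-L/K_j}\le\exp\{-\mathsf EL/(2K_j)\}=e^{-y/4}.$$
Markov's inequality now gives
$$P(p_{(k)}\ge yc_k\text{ for some }k\in I_j)\le P(L<K_j)\le e^{1-y/4}. \tag{S.4}$$

Summing (S.3) and (S.4) over $j$ proves (3.2). Integrating them for a single $k$ gives
$$\mathsf E\log\frac{c_k}{p_{(k)}}\le1+\log4,\qquad \mathsf E\log\frac{p_{(k)}}{c_k}\le\log\mathsf E\frac{p_{(k)}}{c_k}\le\log8.$$
Both bounds are below 2.4. ∎

### S4. Proof of Corollary 2

Let $W_k$ be the $k$th largest of the $|X_i|$ in setting (A), or of the $(X_i)_+$ in setting (B). It is a 1-Lipschitz function of a standard normal vector, so its variance is at most 1 by the Gaussian Poincaré inequality. Mills' ratio shows that $|\sqrt{2Y_{(k)}}-W_k|$ is bounded by a universal constant. Hence $\sqrt{Y_{(k)}}$ has uniformly bounded variance.

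Theorem 2 gives $e_k(\Sigma_d)\le\log d+5$. It follows that $Q_d(t)-\mathsf EQ_d(t)\to0$ in probability for each $t$.

By Theorem 2(1), $\mathsf EQ_d$ is within $5/\log d$ of the function $t\mapsto-\log c_{\lceil d^{1-t}\rceil}/\log d$. This function vanishes at 0 and is nondecreasing. Its increment over $[t,t']$ is at most $t'-t+\log2/\log d$. A diagonal argument yields subsequential limits of the stated form. The convergence is uniform because $Q_d$ is monotone and the limit is continuous.

Conversely, given such a $\varphi$, the sequence $c_k=d^{-\varphi(1-\log k/\log d)}$ is a concave profile. By (3.2), $Q_d\to\varphi$ under $\Sigma_c$.

For the last assertion, we may take $0<t<t'$, by continuity. Put $l=\lceil d^{1-t}\rceil$ and $k=\lceil d^{1-t'}\rceil$. Write $\mathbf X=a\mathbf X'+b\mathbf X''$, where $\mathbf X',\mathbf X''$ are independent copies, $a,b\ge0$ and $a^2+b^2=1$. Let $I$ index the $l$ smallest p-values of $\mathbf X'$. Let $\epsilon_i$ be the sign of $X_i'$ in setting (A), and 1 in setting (B). Then
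$$\min_{i\in I}\epsilon_iX_i'\ge\{\sqrt{\varphi(t)}-o_p(1)\}\sqrt{2\log d}.$$
In setting (B) with $\varphi(t)=0$, this uses $l=o(d)$ and the following consequence of Markov's inequality: at least half of the $X_i'$ lie below $-z$ with probability at most $2\bar\Phi(z)$.

Choose $2k$ disjoint groups in $I$, each of size $\lfloor l/(2k)\rfloor=d^{t'-t+o(1)}$. Given $\mathbf X'$, the variables $\epsilon_iX_i''$ have correlations at most $\rho$. By Slepian's (1962) inequality, each group maximum is stochastically at least the maximum of as many standard normal variables with common correlation $\rho$. For fixed $\delta>0$, it therefore exceeds
$$\{\sqrt{(1-\rho)(t'-t)}-\delta\}\sqrt{2\log d}$$
with probability $1-o(1)$, uniformly over the groups. By Markov's inequality, at least $k$ groups do so with probability tending to 1. Hence
$$\sqrt{\varphi(t')}\ge a\sqrt{\varphi(t)}+b\sqrt{(1-\rho)(t'-t)}.$$
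Maximizing over $a$ and $b$ finishes the proof. ∎

### S5. Proof of Theorem 3

Validity of $P_{\rm CS}$ is part of Theorem 1. By (2.1), $S(p)\le\Delta(p,q)S(q)$. On $(0,1]$, the function $x\log(e/x)$ is increasing and $\log(e/x)$ is decreasing. Hence $P_{\rm CS}$ is 1-stable.

Fix $q$, and let $c$ be its profile from Lemma 1, so that $q_{(k)}\le c_k\le q_{(k)}/S(q)$. Apply (3.2) with $x=1/(16J)$ and $y=4\log(4eJ)$. Under $\Sigma_c$, with probability at least $1/2$,
$$\frac1{16J}<\frac{p_{(k)}}{q_{(k)}}<\frac{4\log(4eJ)}{S(q)}\qquad\text{for all }k\le d+1. \tag{S.5}$$
On this event, $\Delta(p,q)\le A_d/S(q)$, and so $F(p)\le\{A_d/S(q)\}^\kappa F(q)$.

The matrices $\rho\Sigma_c+(1-\rho)I$ belong to $\mathcal F_{d,\rho}$ and converge to $\Sigma_c$ as $\rho\uparrow1$. The event (S.5) is open, so the lower limit of its probability under these matrices is at least $1/2$. Validity of $F$ then gives $\{A_d/S(q)\}^\kappa F(q)\ge1/2$, which is (4.1).

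For $\kappa=1$, this says $S(q)\le2A_dF(q)$. If the right side is at most 1, substitute it in (2.2). Otherwise the claimed bound exceeds 1. ∎

### S6. Proof of Theorem 4

*The limit of $S$.* Write $X_i=\mu_i+\sqrt\rho\,W+\sigma Z_i$, with $W,Z_1,\dots,Z_d$ independent standard normal. Fix $x>0$. Given $W$, the count $N(d^{-x^2})$ is a sum of two binomial variables. By Mills' ratio, their means are
$$d^{1-x^2/\sigma^2+o(1)}\quad\text{and}\quad d^{\beta-(x-\sqrt\tau)_+^2/\sigma^2+o(1)}.$$
Define
$$n(x)=\max\Big\{1-\frac{x^2}{\sigma^2},\ \beta-\frac{(x-\sqrt\tau)_+^2}{\sigma^2}\Big\},\qquad g(x)=x^2+n(x).$$
The unique zero of $n$ on $[0,\infty)$ is $\bar x=\max(\sigma,\sqrt\tau+\sigma\sqrt\beta)$. Chebyshev's and Markov's inequalities give, in probability,
$$\frac{\log\max\{N(d^{-x^2}),1\}}{\log d}\to n(x)_+,\qquad \frac{Y_{(1)}}{\log d}\to\bar x^2.$$
The first convergence is uniform in $x\ge0$, because the functions are monotone and the limit is continuous and eventually zero. By (2.3),
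$$\frac{\log(1/S)}{\log d}\xrightarrow{p}\max_{0\le a\le b\le\bar x}\{g(b)-g(a)\}. \tag{S.6}$$

The second expression in the definition of $n$, minus the first, is strictly increasing and vanishes at $x_*$. On $[0,x_*]$, we thus have $g(x)=1-\rho x^2/\sigma^2$, which is nonincreasing. Beyond $x_*$, we have $g=h$. The function $h$ increases strictly up to $\sqrt\tau/\rho$ and decreases afterwards.

If $x_*<x^*$, then $\bar x=\sqrt\tau+\sigma\sqrt\beta$, and within $[0,\bar x]$ the function $g$ increases exactly on $[x_*,x^*]$. If $x_*\ge x^*$, then either $x_*\ge\sqrt\tau/\rho$ or $x_*\ge\bar x$, and $g$ is nonincreasing on $[0,\bar x]$. In both cases, the limit in (S.6) equals $R$.

*Part 1.* By (S.6), $P_{\rm CS}=d^{-R+o_p(1)}$. By (4.1), every valid $\kappa$-stable combination is at least $d^{-\kappa R+o_p(1)}$. Both assertions follow.

*Part 2.* If $\tau\ge\sigma^2(1-\beta)$, then $x_*\le\sqrt\tau<x^*$, and also $\tau>\tau_{\rm CS}$. Otherwise, direct rearrangement gives
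$$x_*<\frac{\sqrt\tau}\rho\iff\tau>\frac{\rho\sigma^2(1-\beta)}{2-\rho},\qquad x_*<\sqrt\tau+\sigma\sqrt\beta\iff\tau>\sigma^2(1-\sqrt\beta)^2.$$

*Part 3.* Since $1/S_d=\sup_tN(t)/(td)$, the same argument gives
$$\log(1/S_d)/\log d\xrightarrow{p}\{h(x^*)-1\}_+ .$$
Here $h(x^*)=\beta+\tau/\rho$ when $\tau\le\rho^2\beta/\sigma^2$, and $h(x^*)=(\sqrt\tau+\sigma\sqrt\beta)^2$ otherwise. This is increasing in $\tau$ and equals 1 at $\tau_0$. So $S_d=d^{-o_p(1)}$ when $\tau\le\tau_0$.

We have $p_{(k)}\ge kS_d/d$ for all $k$. Therefore
$$dp_{(1)}\ge S_d,\qquad\frac1d\sum_i\frac1{p_i}\le\frac{1+\log d}{S_d},\qquad\frac1{d^2}\sum_i\frac1{p_i^2}\le\frac{\pi^2}{6S_d^2}.$$
The Cauchy score satisfies $\cot(\pi p)\le1/(\pi p)$. The Lévy score satisfies $\{\Phi^{-1}((1+p)/2)\}^{-2}\le2/(\pi p^2)$. The standard Cauchy and Lévy upper tails at $z$ are of order $z^{-1}$ and $z^{-1/2}$, respectively. Hence each of the five nominal p-values is at least a universal constant times $S_d/(1+\log d)$. Each of them therefore exceeds $d^{-\gamma}$ with probability tending to 1.

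It remains to show that $\tau_{\rm CS}<\tau_0$ for $\rho>0$. The identity
$$(1-\sigma\sqrt\beta)^2-\rho(1-\beta)=(\sigma-\sqrt\beta)^2$$
gives $\tau_0\ge\rho(1-\beta)>\sigma^2\rho(1-\beta)/(2-\rho)$. We also have $\tau_0>\sigma^2(1-\sqrt\beta)^2$. For $\beta\le\sigma^2$, this follows from $\sigma<1$. For $\beta>\sigma^2$, it follows from $\sigma^2(1-\sqrt\beta)<1-\sigma\le\rho$. ∎
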